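# SHARP RATES FOR A FRACTIONAL STEP SCHEME IN THE OPTIMAL HARVESTING OF NONLINEAR POPULATION DYNAMICS

Claude

*Autonomous unpublished manuscript*

We determine the accuracy of Aniţa's fractional step scheme for a separable age-structured harvesting problem, whose convergence was known without a rate. If the value of the freely growing stock is positive and $C^1$ in time, the optimal value of the scheme with step $\varepsilon$ has a first-order expansion, and its optimal efforts lose $o(\varepsilon)$ of the true optimal harvest. No exponent larger than one is valid in this class. If, moreover, the data are smooth and the total crowding mortality has a positive second derivative, the loss is $(K+o(1))\varepsilon^{3/2}$, where $K$ is an explicit sum over jumps of the optimal effort. No switching structure is assumed, and $K>0$ occurs already for the logistic equation. Under the same assumptions, a step-dependent splitting parameter reduces the loss to $O(\varepsilon^2)$.

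**Keywords:** population dynamics, optimal harvesting, fractional step scheme, singular control, convergence rate, boundary layer

## 1. Introduction

Let $p(a,t)$ be the age density of a population on $Q=(0,a_\dagger)\times(0,T)$, harvested with an effort from
$$\mathcal U=\{u\in L^\infty(0,T);\ 0\le u\le L\ \text{a.e.}\}.$$
We study the separable model of Gurtin and MacCamy (1979):
$$\begin{cases}p_t+p_a+\mu(a,t)p+\Phi(t,P(t))p=-u(t)p,\\ p(0,t)=\int_0^{a_\dagger}\beta p\,da,\qquad P(t)=\int_0^{a_\dagger}p\,da,\\ p(a,0)=y_0\,p_0(a),\qquad y_0>0.\end{cases}\tag{1}$$
The harvest to be maximized is $\int_Q u(t)w(a)p(a,t)\,da\,dt$. The basic hypotheses are those of (Aniţa, 2000):

- **(H1)** $\beta\in L^\infty(Q)$, $\beta\ge0$.
- **(H2)** $\mu\in L^1_{\rm loc}([0,a_\dagger)\times[0,T])$, $\mu\ge0$, and $\int_0^{\min\{a_\dagger,t\}}\mu(a_\dagger-h,t-h)\,dh=\infty$ for a.e. $t$.
- **(H3)** $\Phi:[0,T]\times[0,\infty)\to[0,\infty)$ is of class $C^1$.
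- **(H4)** $p_0\in L^\infty(0,a_\dagger)$, $p_0>0$ a.e.
- **(H5)** $w\in L^1(0,a_\dagger)$, $w>0$ a.e.

Let $\tilde p$ solve (1) with $\Phi=0$, $u=0$, $y_0=1$. Put $P_0(t)=\int\tilde p\,da$, which is continuous, and $m(t)=\int w\tilde p\,da$, which is bounded. The solution to (1) is $y^u\tilde p$ (Aniţa, 1998; 2000), where
$$y'=-\Phi(t,P_0y)y-uy,\qquad y(0)=y_0.$$
The harvesting problem therefore becomes

$$\text{(P)}\qquad\text{Maximize }\ \phi(u)=\int_0^T muy^u\,dt,\quad u\in\mathcal U.$$

Fix $\gamma\in C([0,T])$ and let $\varepsilon=T/N$, $t_i=i\varepsilon$, $I_i=(t_i,t_{i+1})$. The fractional step scheme starts from $y_\varepsilon^u(0-)=y_0$ and solves on each cell $I_i$, successively,
$$\begin{aligned}F'&=(\gamma-\Phi(t,P_0F))F,& F(t_i)&=y^u_\varepsilon(t_i-),\\ (y^u_\varepsilon)'&=-(\gamma+u)y^u_\varepsilon,& y^u_\varepsilon(t_i+)&=F(t_{i+1}).\end{aligned}\tag{2}$$
It leads to

$$(\mathrm P_\varepsilon)\qquad\text{Maximize }\ \phi_\varepsilon(u)=\int_0^T muy_\varepsilon^u\,dt,\quad u\in\mathcal U.$$

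Both problems have optimal controls (Aniţa, 2000, Sections 2 and 3). We denote their values by $V$ and $V_\varepsilon$, and any optimal control for $(\mathrm P_\varepsilon)$ by $u_\varepsilon^*$. The *loss* of a control is $E(u)=V-\phi(u)$. Theorem 2 of (Aniţa, 2000) states that weak limit points of $\{u^*_\varepsilon\}$ solve (P), that $V_\varepsilon\to V$, and that $E(u_\varepsilon^*)\to0$. Our aim is to find the true size of these errors.

Except in Remark 1, we always assume

- **(H6)** $m\in C^1([0,T])$ and $m>0$,

which is also used in the maximum principle of that paper. We put $\rho=\gamma-m'/m$. The next two hypotheses are imposed only where stated:

- **(H7)** $m'$, $P_0$, $\gamma$ are Lipschitz, $\Phi_P$ is $C^1$ for $P>0$, and $\partial_P^2(P\Phi(t,P))>0$ for $P>0$.
- **(H8)** $m''$ and $P_0'$ are Lipschitz, and $\Phi$ is $C^3$ for $P>0$.

The conditions on $\Phi$ hold, for instance, for $P$, $\log(1+P)$ and $P/(1+P)$.

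Theorem 1 gives the first-order term of $V_\varepsilon$, the estimate $E(u^*_\varepsilon)=o(\varepsilon)$, and a selection rule for the limit points. If $\rho\neq0$ a.e., it also gives strong subsequential convergence of the cell averages. Theorem 2, our main result, states that under (H7) and (H8)
$$V_\varepsilon=V+V_1\varepsilon+2K\varepsilon^{3/2}+o(\varepsilon^{3/2}),\qquad E(u_\varepsilon^*)=K\varepsilon^{3/2}+o(\varepsilon^{3/2}),$$
with explicit $V_1$ and $K$. The fractional order arises because the scheme implicitly charges a quadratic cost of size $\varepsilon|\rho|$ on the averaged effort. This cost smooths each jump between a bang arc and a singular arc over a time of order $\sqrt\varepsilon$.

Product formulas in optimal control go back to (Aniţa, 1988; Barbu, 1988). Splitting rates for Hamilton–Jacobi equations (Jakobsen *et al.*, 2001; Bensoussan *et al.*, 2026) concern value functions. Sager *et al.* (2012) give first-order bounds for rounding a given control to a bang-bang one. The closest error estimate for singular controls known to us is that of Felgenhauer (2016). It gives order one in $L^1$ for a discretized semilinear optimality system, assuming a bang-singular-bang structure and second-order conditions. None of these results describes the optimizers of $(\mathrm P_\varepsilon)$.

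Several of our tools are classical. Quadratic regularization of singular controls and its boundary layers appear in (Jacobson *et al.*, 1970; O'Malley and Jameson, 1975). Selection by the next term of an expansion is the method of Anzellotti and Baldo (1993). We also use the concavity argument of Mangasarian (1966), integration of the control variation as in (Goh, 1966), and a variant of the inequality of Glaeser (1963).

Section 2 collects properties of (P). Section 3 contains the first-order analysis of the scheme and Section 4 the term of order $3/2$. Section 5 shows by examples that the exponents are sharp.

## 2. Properties of the Optimal Controls for (P)

Set $z^u=my^u$, $x^u=\log z^u$ and
$$g(t,x)=\frac{m'}{m}-\Phi\Big(t,\frac{P_0e^x}{m}\Big),\qquad f(t,z)=z\,g(t,\log z).$$
Then $(x^u)'=g(t,x^u)-u$ and $\phi(u)=\int uz^u$. Integrals without limits are over $(0,T)$. The adjoint state $\lambda=\lambda^u\geq 0$ and the switching function $\sigma=\sigma^u=z^u-\lambda^u$ are determined by
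$$\lambda'=-g_x\lambda-uz,\quad\lambda(T)=0,\qquad \sigma'=zg+\lambda g_x=zf_z-g_x\sigma,\tag{3}$$
with coefficients evaluated along the trajectory of $u$.

Since $g$ is bounded for $x$ bounded above, and $g\le m'/m$, all the logarithmic states below stay in a fixed compact interval. By Gronwall's lemma,
$$\|x^v-x^u\|_\infty\le C\sup_t\Big|\int_0^t(v-u)\Big|.$$
Hence weak convergence of controls implies convergence of $\phi$ and uniform convergence of $x,\lambda,\sigma,\sigma'$.

Constants $C,c>0$ do not depend on $\varepsilon$ or on the controls. The symbol $\mathcal R_\varepsilon$ denotes a quantity that is $o(\varepsilon)$ uniformly in the controls, and $O(\varepsilon^2)$ under (H7). Indeed, it will involve only the moduli of continuity of $g,g_x,\gamma,\rho$, and these functions are Lipschitz under (H7).

**Lemma 1.** *Let $u,v\in\mathcal U$ and $|A(t)|+|\int_0^t(v-u)|\le C\varepsilon$. If $\hat x'=g(t,\hat x+A)-v$ and $\hat x(0)=x^u(0)$, then $\|\hat x-x^u\|_\infty=O(\varepsilon)$ and*
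$$\int ve^{\hat x}=\phi(u)+\int\sigma^u(v-u)+\int\lambda^ug_xA+\mathcal R_\varepsilon.$$

*Proof.* Gronwall's lemma gives $d:=\hat x-x^u=O(\varepsilon)$. We have
$$\int ve^{\hat x}=e^{\hat x(0)}-e^{\hat x(T)}+\int e^{\hat x}g(t,\hat x+A),$$
and a similar formula for $\phi(u)$. Subtracting,
$$\int ve^{\hat x}-\phi(u)=-z(T)d(T)+\int(zf_zd+zg_xA)+\mathcal R_\varepsilon.$$
Also $d'=g_x(d+A)-(v-u)+\mathcal R_\varepsilon$, so (3) yields
$$(\sigma d)'=zf_zd+\sigma g_xA-\sigma(v-u)+\mathcal R_\varepsilon.$$
Integrate this identity and use $\sigma(T)=z(T)$. ■

Let $u^*$ be optimal. From now on $z,\lambda,\sigma$ without superscripts refer to $u^*$, unless we say otherwise. Lemma 1 with $A=0$ and controls $u^*+\varepsilon(v-u^*)$ gives the maximum principle
$$u^*=L\ \text{ a.e. on }\{\sigma>0\},\qquad u^*=0\ \text{ a.e. on }\{\sigma<0\}.\tag{4}$$

For $u\in\mathcal U$ let $\bar u$ be the step function of its averages over the cells, and let $W(t)=\int_0^t(u-\bar u)$. Then $W(t_i)=0$ and
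$$|W|\le\varepsilon\,\frac{\bar u(L-\bar u)}L,\qquad\Big|\int_{I_i}W\Big|\le\frac\varepsilon2\int_{I_i}\frac{\bar u(L-\bar u)}L.\tag{5}$$
The second bound is attained with $W\ge0$ (resp. $W\le0$) when $u$ equals $L$ on an initial (resp. final) part of $I_i$ and vanishes on the rest.

By Lemma 1,
$$\phi(u)-\phi(\bar u)=\int\sigma^{\bar u}(u-\bar u)+\mathcal R_\varepsilon=-\int(\sigma^{\bar u})'W+\mathcal R_\varepsilon.$$
Subtracting from $\sigma^{\bar u}$ its cell averages, we get
$$|\phi(u)-\phi(\bar u)|\le C\varepsilon\|u-\bar u\|_1+\mathcal R_\varepsilon.\tag{6}$$
Moreover, $u^*\in\{0,L\}$ a.e. on $\{\sigma'\ne0\}$, and there $\bar u(L-\bar u)/L\le|\bar u-u^*|$. So (5) also gives
$$|\phi(u)-\phi(\bar u)|\le\varepsilon\int|\sigma'||\bar u-u^*|+C\varepsilon\|(\sigma^{\bar u})'-\sigma'\|_1+\mathcal R_\varepsilon.\tag{7}$$

For $v\in\mathcal U$ we write $h=v-u^*$ and $\xi=\xi^v=x^{u^*}-x^v$. Then
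$$\xi'=h+O(|\xi|),\qquad\xi(0)=0.\tag{8}$$
Under (H7), $f_{zz}<0$, and we put $\kappa(t)=-zf_{zz}(t,z)>0$ and $k=\lambda\kappa/2$.

**Lemma 2.** *Assume (H7). Then (P) has a unique optimal control, and it is the only control satisfying (4) with its own switching function. Moreover,*
$$E(v)=\int\big(-e^{-\xi}\sigma h+k^v\xi^2\big),\tag{9}$$
*where $-\sigma h\ge0$, $k^v\ge c\lambda$, and $k^v\to k$ uniformly as $\|\xi\|_\infty\to0$. Finally,*
$$\int|\sigma h|+\|\xi\|_2^2+\xi(T)^2+\|\sigma^v-\sigma\|_\infty^2+\|(\sigma^v)'-\sigma'\|_2^2\le CE(v).\tag{10}$$

*Proof.* Let $u^*$ be any control satisfying (4). The function $\nu=\lambda/z$ solves $\nu'=-f_z\nu-u^*(1-\nu)$, $\nu(T)=0$. Integrating $(\nu(z^v-z))'$, we obtain
$$\phi(u^*)-\phi(v)=-\int(1-\nu)z^vh+\int\nu\big[f(t,z)+f_z(t,z)(z^v-z)-f(t,z^v)\big].$$
Both terms are nonnegative, so $u^*$ is optimal. Taylor's formula gives (9).

Since $\sigma(T)>0$, we have $\sigma\ge c$ and $u^*=L$ on some interval $[T-2d,T]$. By (3), $\lambda\ge c$ on $[0,T-d]$. Hence
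$$\int_0^{T-d}\xi^2+\int_{T-2d}^T|h|\le CE(v).$$
In particular $\xi^2\le CE(v)$ at some point of $[T-2d,T-d]$. By (8), the same bound then holds on $[T-d,T]$. The estimates for $\sigma^v$ follow from the last equation in (3). If $E(v)=0$, then $\xi=0$ and $v=u^*$. ■

Under (H7) and (H8), define the Lipschitz function
$$\omega(t)=\frac{f_{tz}+ff_{zz}}{zf_{zz}}\,(t,z(t)),$$
which is the singular effort.

**Lemma 3.** *Assume (H7) and (H8). Then $u^*$ has bounded variation, and $\sigma$ has finitely many simple zeros. Let $\mathcal J$ be the set of jumps $\tau\in(0,T)$ of $u^*$ at which $\sigma'(\tau)=0$. For $\tau\in\mathcal J$ put $u^\pm=u^*(\tau\pm)$. Then, as $s\to0^\pm$,*
$$\sigma(\tau+s)=k(\tau)(u^\pm-\omega(\tau))s^2+o(s^2),\qquad u^*(\tau+s)=u^\pm+O(|s|).\tag{11}$$
*If $u^\pm>\omega(\tau)$, then $u^\pm=L$. If $u^\pm<\omega(\tau)$, then $u^\pm=0$. In particular, $\omega(\tau)$ lies between $u^-$ and $u^+$.*

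*Proof.* The function $\chi(t)=f_z(t,z(t))$ satisfies $\chi'=\kappa(u^*-\omega)$, and $\sigma'=z\chi$ at the zeros of $\sigma$. Almost everywhere on $\{\sigma=0\}$ we get successively $\sigma'=0$, $\chi=0$, $\chi'=0$ and $u^*=\omega$. Let $\hat\omega$ be the projection of $\omega$ onto $[0,L]$. We represent $u^*$ by $L$, $0$, $\hat\omega$ on the sets where $\sigma$ is positive, negative, zero.

Suppose $\sigma>0$ between two consecutive zeros $t'<t''$. Then $\chi(t')\ge0\ge\chi(t'')$, so $\int_{t'}^{t''}\kappa(L-\omega)\le0$. Thus $\hat\omega=L$ at some point of $(t',t'')$. Likewise, if $\sigma<0$ there, then $\hat\omega=0$ at some point.

Let $\iota$ fix the zeros of $\sigma$ and send each such interval to the point just found. Then $\iota$ is nondecreasing, and $u^*=\hat\omega\circ\iota$ between the first and the last zero. Hence $\operatorname{Var}u^*\le\operatorname{Var}\omega+2L$. Each interior simple zero produces a jump of size $L$, so there are finitely many.

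At $\tau\in\mathcal J$ we have $\sigma=\chi=0$ and $\lambda=z$. The first part of (11) follows by integrating the equations for $\chi$ and $\sigma$. Together with (4), it gives the assertions about $u^\pm$. Finally, $u^*(t)\in\{0,L,\hat\omega(t)\}$. Close to $\tau$, on a given side, only those of these three Lipschitz functions that equal $u^\pm$ at $\tau$ can occur. This proves the second part of (11). ■

**Lemma 4.** *Assume (H7) and that $\sigma$ has finitely many simple zeros. Then, for all $u\in\mathcal U$,*
$$|E(u)-E(\bar u)|\le C\varepsilon\big(\sqrt{E(\bar u)}+\varepsilon\big).$$

*Proof.* Extend $\sigma$ to a $C^1$ function on $\mathbb R$ that is affine on each side of $[0,T]$. Its set $Z$ of simple zeros is finite. Let $M$ be a Lipschitz constant of $\sigma'$.

If $\sigma'(t)^2>4M|\sigma(t)|$, then $|\sigma'|>|\sigma'(t)|/2$ within distance $2|\sigma(t)/\sigma'(t)|$ of $t$. So $Z$ has a point within that distance. Consequently,
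$$|\sigma'|\le2\sqrt{M|\sigma|}+2|\sigma|/r\quad\text{wherever }\operatorname{dist}(t,Z)\ge r>0.$$
By (10), $\int|\sigma'h|\le C(\sqrt{E(v)}+E(v)/r+r)$. Optimizing in $r$ gives $\int|\sigma'h|\le C\sqrt{E(v)}$. Take $v=\bar u$ and use (7) and (10). ■

## 3. The First-Order Term of the Scheme

For $v\in\mathcal U$ define
$$\Psi(v)=\frac12\int\Big[\gamma\lambda^vg_x(t,x^v)+\big((\sigma^v)'+\rho z^v\big)v+|\rho|z^v\frac{v(L-v)}L\Big]dt.$$
Put $\alpha^v=|\rho|z^v/(2L)$ and $\alpha=\alpha^{u^*}$. If $v_n\to v$ weakly in $L^2$, then
$$\Psi(v_n)=\Psi(v)-\int\alpha^v(v_n-v)^2+o(1).\tag{12}$$
Thus $\Psi$ is strongly continuous and weakly upper semicontinuous. It attains its maximum $V_1$ on the weakly compact set of optimal controls for (P).

**Lemma 5.** *For every $u\in\mathcal U$,*
$$\phi_\varepsilon(u)\le\phi(\bar u)+\varepsilon\Psi(\bar u)+\mathcal R_\varepsilon.$$
*Equality, up to $\mathcal R_\varepsilon$, holds for some control with the same cell averages as $u$.*

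*Proof.* On $I_i$ put $A(t)=\int_{t_i}^t(\gamma+u)$ and $\hat x=\log(mF)-A$. By (2), $\hat x'=g(t,\hat x+A)-u$ and
$$\log(my^u_\varepsilon)=\hat x+B,\qquad B(t)=\int_t^{t_{i+1}}\big(\rho+g(s,\hat x+A)\big)ds.\tag{13}$$
Since $B(t_{i+1}-)=0$, the function $\hat x$ is continuous across the nodes.

In this proof $z,\lambda,\sigma,g,g_x$ refer to $\bar u$. Lemma 1 gives
$$\phi_\varepsilon(u)=\phi(\bar u)-\int\sigma'W+\int\lambda g_xA+\int uzB+\mathcal R_\varepsilon.$$
On $I_i$ we have
$$A=(t-t_i)(\gamma+\bar u)+W+\mathcal R_\varepsilon,\qquad B=(t_{i+1}-t)(\rho+g)+\mathcal R_\varepsilon,$$
$$\int_{I_i}(t_{i+1}-t)u\,dt=\int_{I_i}\Big(\frac\varepsilon2\bar u+W\Big)dt.$$
The coefficients are equicontinuous, so freezing them on each cell costs $\mathcal R_\varepsilon$ in total. Using $\sigma'=zg+\lambda g_x$, we obtain
$$\phi_\varepsilon(u)=\phi(\bar u)+\frac\varepsilon2\int\big[\gamma\lambda g_x+(\sigma'+\rho z)\bar u\big]+\int\rho zW+\mathcal R_\varepsilon.$$
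Freeze $\rho z$ in the last integral and apply (5). Equality is reached by placing the effort at the beginning of $I_i$ if $\rho(t_i)\ge0$, and at its end otherwise. ■

**Theorem 1.** *Under (H1)–(H6),*
$$V_\varepsilon=V+\varepsilon V_1+o(\varepsilon),\qquad E(u_\varepsilon^*)=o(\varepsilon).$$
*Every weak limit point $u^*$ of $\{u_\varepsilon^*\}$ is optimal for (P) and satisfies $\Psi(u^*)=V_1$. Along the corresponding subsequence,*
$$\int|\rho|\,(\bar u_\varepsilon^*-u^*)^2\to0.$$
*In particular, the cell averages converge strongly in $L^2(0,T)$ along that subsequence if $\rho\ne0$ a.e.*

*Proof.* Let $v$ be optimal for (P) with $\Psi(v)=V_1$. Since $\bar v\to v$ in $L^2$, Lemma 5 and (6) give $V_\varepsilon\ge V+\varepsilon V_1+o(\varepsilon)$. On the other hand,
$$V_\varepsilon\le V-E(\bar u^*_\varepsilon)+\varepsilon\Psi(\bar u^*_\varepsilon)+o(\varepsilon).$$
In particular $E(\bar u^*_\varepsilon)=O(\varepsilon)$.

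Consider a subsequence along which $u^*_\varepsilon\to u^*$ weakly. By (5), $\bar u^*_\varepsilon$ has the same weak limit, so $u^*$ is optimal. The two bounds for $V_\varepsilon$ and (12) yield
$$\frac{E(\bar u_\varepsilon^*)}\varepsilon+\int\alpha(\bar u^*_\varepsilon-u^*)^2+\big(V_1-\Psi(u^*)\big)\le o(1).$$
All three terms are nonnegative, so all tend to zero. This also gives the expansion of $V_\varepsilon$ along the subsequence.

By (4), $\bar u^*_\varepsilon-u^*$ has a fixed sign on each of the sets $\{\sigma>0\}$ and $\{\sigma<0\}$. Hence it tends to zero in $L^1$ on these sets. Since $\sigma'=0$ a.e. on $\{\sigma=0\}$, (7) gives $E(u_\varepsilon^*)=E(\bar u^*_\varepsilon)+o(\varepsilon)=o(\varepsilon)$.

Every subsequence contains a further subsequence of this kind, which completes the proof. ■

**Remark 1.** Without (H6), apply (13) with $m$ replaced by $1$ in the change of variables. Gronwall's lemma gives $\|y_\varepsilon^u-y^u\|_\infty\le C\varepsilon$ uniformly in $u$. So $|V_\varepsilon-V|+E(u_\varepsilon^*)\le C\varepsilon$ holds under (H1)–(H5) alone.

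## 4. The Exact Rate for $(\mathrm P_\varepsilon)$

For $\tau\in\mathcal J$ put $d_\pm=|u^\pm-\omega(\tau)|$. If $d_-d_+=0$, as at a junction of a bang arc and a singular arc, set
$$\Lambda_\tau=(u^+-u^-)^2.$$
If $d_-d_+>0$, set
$$\Lambda_\tau=d_-^2s_-^3+d_+^2s_+^3,\qquad s_\pm=\sqrt{1+b^2/d_\pm^2},$$
where $b>0$ solves
$$s_-+s_+=\operatorname{arsinh}(d_-/b)+\operatorname{arsinh}(d_+/b).$$
As $b$ runs over $(0,\infty)$, the left side increases and the right side decreases from $\infty$ to $0$, so $b$ exists and is unique. Define
$$K=\sum_{\tau\in\mathcal J}K_\tau,\qquad K_\tau=\frac{z(\tau)\,|\rho(\tau)|^{3/2}}{12\,L^{3/2}\sqrt{\kappa(\tau)}}\,\Lambda_\tau.$$
By Lemma 3, jumps with $d_-d_+>0$ have size $L$, so $K<\infty$. Note that $K>0$ if and only if $\rho$ is nonzero at some point of $\mathcal J$.

**Theorem 2.** *Assume (H1)–(H8), and let $u^*$ be the optimal control for (P).*

*(a) With $\eta=\|\rho\|_\infty$,*
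$$E(u_\varepsilon^*)+\varepsilon\int|\rho|(\bar u_\varepsilon^*-u^*)^2\le C\big(\varepsilon^2+(\eta\varepsilon)^{3/2}\big),$$
*where $C$ depends on $\gamma$ only through a bound for $\|\gamma\|_{W^{1,\infty}}$.*

*(b) For fixed $\gamma$, as $\varepsilon\to0^+$,*
$$V_\varepsilon=V+\varepsilon\Psi(u^*)+2K\varepsilon^{3/2}+o(\varepsilon^{3/2}),\tag{14}$$
$$E(u_\varepsilon^*)=K\varepsilon^{3/2}+o(\varepsilon^{3/2}).\tag{15}$$

We need two lemmas.

**Lemma 6.** *Under (H7),*
$$\Psi(v)-\Psi(u^*)=-\int\alpha\big(v^2-(u^*)^2\big)+O\big(\sqrt{E(v)}\big).$$
*If (H8) also holds, the right side equals $\Gamma(\xi)+O(\sqrt{E(v)})$, where*
$$\Gamma(\xi)=2\int_{(0,T)}\alpha\xi\,du^*-\int\alpha\xi'^2.$$

*Proof.* By (10), replacing the state and adjoint state of $v$ by those of $u^*$ in $\Psi(v)$ costs $O(\sqrt{E(v)})$. The coefficient of the term linear in $v$ is then a Lipschitz function $G$. By (8), (10) and an integration by parts, $\int Gh=O(\sqrt{E(v)})$. This proves the first formula.

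For the second, write $v^2-(u^*)^2=\xi'^2+2u^*\xi'+O(|\xi|)$. Integrate $\alpha u^*\xi'$ by parts and use (10). ■

Fix $\tau\in\mathcal J$ with $\alpha(\tau)>0$, and let $\theta>0$. Let $U(s)=u^\pm$ for $\pm s>0$. With $\alpha,k,\omega$ evaluated at $\tau$, consider
$$\mathcal I_{\tau,\theta}(X)=2\alpha(u^+-u^-)X(0)-\int_{\mathbb R}\Big[\alpha X'^2+\theta k\big(X^2-(U-\omega)s^2X'\big)\Big]ds$$
for $X\in H^1(\mathbb R)$ with $0\le U+X'\le L$. By Lemma 3, $(U-\omega)X'\le0$, so the functional is well defined, possibly equal to $-\infty$.

**Lemma 7.** *The maximum of $\mathcal I_{\tau,\theta}$ is $2K_\tau/\sqrt\theta$. It is attained at a function $X$ such that $X$ and $X'$ decay exponentially and $X'$ has bounded variation.*

*Proof.* Substitute $X(s)=\ell\tilde X(s/\ell)$ with
$$\ell=\sqrt{\alpha/(\theta k)}=\sqrt{|\rho|/(\theta L\kappa)}.$$
The functional becomes $\alpha\ell\,\mathcal I(\tilde X)$, where $\mathcal I$ corresponds to $\alpha=\theta k=1$. It remains to show that $\max\mathcal I=\Lambda_\tau/3$.

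By the symmetry $(X,U,\omega)\mapsto(-X,L-U,L-\omega)$, we may assume $u^-<u^+$. Put $Y_0(s)=(U-\omega)s=d_\pm|s|$ for $\pm s>0$. Whenever it is finite,
$$\mathcal I(X)=-\int_{\mathbb R}\big[X'^2+2Y_0'X'+X^2-s^2Y_0'X'\big]ds.$$
Define $Y=Y_0$ outside $(-s_-,s_+)$. Inside this interval:

- if $d_+=0$, take $s_-=1$, $s_+=\infty$ and $Y=d_-e^{-s-1}$;
- if $d_-=0$, take $s_-=\infty$, $s_+=1$ and $Y=d_+e^{s-1}$;
- otherwise take $Y=b\cosh\big(s-s_++\operatorname{arsinh}(d_+/b)\big)$.

In each case $Y$ is nonnegative, convex and $C^1$, with $-d_-\le Y'\le d_+$, and $Y''=Y$ on $(-s_-,s_+)$. Therefore $X_*=Y-Y_0$ is admissible and has the stated regularity. Integration by parts gives
$$\mathcal I(X_*)=\int_{-s_-}^{s_+}(Y_0'^2+Y_0^2)\,ds-\big[YY'\big]_{-s_-}^{s_+}=\frac{\Lambda_\tau}3.$$

Let $\Pi$ be the primitive of $Y$ that equals $Y'$ on $(-s_-,s_+)$. Then $\Pi-s^2Y_0'/2$ is a bounded primitive of $X_*$. For admissible $X=X_*+H$ with $\mathcal I(X)$ finite, it follows that
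$$\mathcal I(X)-\mathcal I(X_*)=-\int_{\mathbb R}(H'^2+H^2)-2\int_{\mathbb R}(Y'-\Pi)H'.$$
For $s>s_+$ we have $\Pi\ge Y'$, and $H'=X'\le0$ because $u^+=L$. For $s<-s_-$ we have $\Pi\le Y'$ and $H'\ge0$. So the last integral is nonnegative. ■

*Proof of Theorem 2.* Put $\Delta_\varepsilon=V_\varepsilon-V-\varepsilon\Psi(u^*)$. Under (H7), $\Psi$ is Lipschitz for the $L^1$ norm. Also $\|v-\bar v\|_1\le\varepsilon\operatorname{Var}v$. Lemmas 5 and 6 and estimate (6) therefore give
$$\Delta_\varepsilon\ge\varepsilon\Gamma(\xi^v)-E(v)-C\varepsilon\sqrt{E(v)}-C(1+\operatorname{Var}v)\varepsilon^2\tag{16}$$
for every $v\in\mathcal U$ of bounded variation. For $v=\bar u^*_\varepsilon$, write $\xi_\varepsilon=\xi^v$ and $E_\varepsilon=E(v)$. The same lemmas give
$$\Delta_\varepsilon\le\varepsilon\Gamma(\xi_\varepsilon)-E_\varepsilon+C\varepsilon\sqrt{E_\varepsilon}+C\varepsilon^2.\tag{17}$$

*Step 1: proof of (a).* Let $D_\varepsilon=\int\alpha\xi_\varepsilon'^2$ and $S=E_\varepsilon+\varepsilon D_\varepsilon$. Since $\alpha\le C\eta$ and $|\alpha'|\le C$, (10) yields
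$$\|\alpha\xi_\varepsilon\|_\infty^2\le2\int|\alpha\xi_\varepsilon||(\alpha\xi_\varepsilon)'|\le CE_\varepsilon+C\eta^{3/2}\sqrt{E_\varepsilon D_\varepsilon}.$$
Taking $v=u^*$ in (16) gives $\Delta_\varepsilon\ge-C\varepsilon^2$. Hence, by (17),
$$S\le C\varepsilon^2+C\varepsilon\sqrt{E_\varepsilon}+2\varepsilon\|\alpha\xi_\varepsilon\|_\infty\operatorname{Var}u^*\le C\varepsilon^2+C\big(\varepsilon+(\eta\varepsilon)^{3/4}\big)\sqrt S.$$
Thus $S\le C(\varepsilon^2+(\eta\varepsilon)^{3/2})$. Assertion (a) follows from (8), (10) and Lemma 4. The only information about $\gamma$ used in these estimates is a bound for its $W^{1,\infty}$ norm.

From now on $\gamma$ is fixed and $\delta=\sqrt\varepsilon$. We have
$$E_\varepsilon+\|\xi_\varepsilon\|_2^2\le C\delta^3,\qquad D_\varepsilon\le C\delta.$$
Also $\|\xi_\varepsilon\|_\infty\to0$, since the $\xi_\varepsilon$ are uniformly Lipschitz.

*Step 2: upper bound.* We claim that, for every $\theta>0$,
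$$\limsup_{\varepsilon\to0}\ \delta^{-3}\big(\varepsilon\Gamma(\xi_\varepsilon)-\theta E_\varepsilon\big)\le2K/\sqrt\theta.\tag{18}$$
We work along a subsequence realizing the upper limit.

Fix $r>0$. Let $\mathcal F$ be the finite set of jumps of $u^*$ of size greater than $r$, and let $\nu$ be the measure $du^*$ with these atoms removed. Divide $(0,T)$ into intervals $I$ with lengths in $[\delta,2\delta]$. For small $\delta$ we have $|\nu|(I)\le2r$, so $\sum_I|\nu|(I)^2\le Cr$. Moreover,
$$\sum_I\sup_I|\alpha\xi_\varepsilon|^2\le C\big(\delta^{-1}\|\alpha\xi_\varepsilon\|_2^2+\delta\|(\alpha\xi_\varepsilon)'\|_2^2\big)\le C\delta^2.$$
By the Cauchy–Schwarz inequality,
$$\Big|\int\alpha\xi_\varepsilon\,d\nu\Big|\le C\delta\sqrt r.\tag{19}$$

Atoms with $\alpha(\tau)=0$ do not contribute to $\Gamma$. For the other $\tau\in\mathcal F$, put
$$X_\varepsilon(s)=\delta^{-1}\xi_\varepsilon(\tau+\delta s),\qquad h_\varepsilon(s)=(\bar u^*_\varepsilon-u^*)(\tau+\delta s).$$
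For every $n$ and all small $\varepsilon$, the norm of $X_\varepsilon$ in $H^1(-n,n)$ is bounded by a constant independent of $n$. Along a subsequence, $X_\varepsilon$ converges locally uniformly and weakly in $H^1_{\rm loc}$ to some $X\in H^1(\mathbb R)$. By (8), $h_\varepsilon\to X'$ weakly in $L^2_{\rm loc}$, and so $0\le U+X'\le L$.

If $\sigma'(\tau)\ne0$, then (10) gives $\int_{-n}^n|s||h_\varepsilon|\,ds\le C\delta$. Hence $X'=0$, so $X=0$, and the atom contributes nothing in the limit.

If $\tau\in\mathcal J$, then by (11) the part of $\delta^{-3}E_\varepsilon$ in (9) coming from $|t-\tau|\le n\delta$ tends to
$$k(\tau)\int_{-n}^n\big(X^2-(U-\omega(\tau))s^2X'\big)ds.$$
The corresponding part of $\delta^{-1}D_\varepsilon$ has lower limit at least $\alpha(\tau)\int_{-n}^nX'^2$.

These windows are disjoint for small $\delta$, and the integrands of $E_\varepsilon$ and $D_\varepsilon$ are nonnegative. Letting $n\to\infty$ and using (19) and Lemma 7, we bound the left side of (18) by $2K/\sqrt\theta+C\sqrt r$. Now let $r\to0$.

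*Step 3: lower bound.* Let $\mathcal F$ be a finite subset of $\mathcal J\cap\{\alpha>0\}$, and let $X_\tau$ be the maximizer of $\mathcal I_{\tau,1}$ from Lemma 7. Put
$$\xi_0(t)=\delta\sum_{\tau\in\mathcal F}X_\tau\Big(\frac{t-\tau}\delta\Big).$$
Let $v$ be the projection of $u^*+\xi_0'$ onto $[0,L]$, and let $\zeta=v-u^*-\xi_0'$. The variation of $v$ is bounded uniformly in $\delta$.

On the windows $|t-\tau|\le\delta^{7/8}$, the admissibility of $X_\tau$ and (11) give $|\zeta|\le C\delta^{7/8}$ and $|\sigma|\le C\delta^{7/4}$. Elsewhere $|\zeta|\le|\xi_0'|$, which is smaller than any power of $\delta$. Thus
$$\|\zeta\|_1\le C\delta^{7/4},\qquad\int|\sigma\zeta|\le C\delta^{7/2}.$$
Since $\|\xi_0\|_1\le C\delta^2$ and $\xi_0(0)$ is exponentially small, (8) and Gronwall's lemma give
$$\|\xi^v-\xi_0\|_\infty+\|(\xi^v-\xi_0)'\|_1\le C\delta^{7/4}.$$
Consequently,
$$\Gamma(\xi^v)=\Gamma(\xi_0)+o(\delta),\qquad E(v)=\int\big(-e^{-\xi^v}\sigma\xi_0'+k^v\xi_0^2\big)+o(\delta^3).$$

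We now rescale near each $\tau$ and apply dominated convergence. This is justified by $|\sigma(t)|\le C(t-\tau)^2$ and the exponential decay of $X_\tau$ and $X_\tau'$. We obtain $E(v)=O(\delta^3)$ and
$$\delta^{-3}\big(\varepsilon\Gamma(\xi^v)-E(v)\big)\to\sum_{\tau\in\mathcal F}\mathcal I_{\tau,1}(X_\tau)=2\sum_{\tau\in\mathcal F}K_\tau.$$
As $\mathcal F$ is arbitrary, (16) yields $\liminf\delta^{-3}\Delta_\varepsilon\ge2K$.

*Step 4: proof of (b).* Combining Step 3, (17), and (18) with $\theta=1$, we obtain (14) and
$$\delta^{-3}\big(\varepsilon\Gamma(\xi_\varepsilon)-E_\varepsilon\big)\to2K.$$
Let $E_0$ be a limit point of the bounded family $\delta^{-3}E_\varepsilon$. By (18),
$$2K+(1-\theta)E_0\le2K/\sqrt\theta\qquad\text{for all }\theta>0,$$
with equality at $\theta=1$. Comparing derivatives at $\theta=1$ gives $E_0=K$. (This device is known as Griffiths' lemma in statistical mechanics.) Finally, Lemma 4 gives $E(u^*_\varepsilon)=E_\varepsilon+O(\varepsilon^{7/4})$, which proves (15). ■

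**Remark 2.** If $\rho>0$, then on each cell $u_\varepsilon^*$ equals $L$ up to one switching time and $0$ afterwards, as observed in (Aniţa, 2000). To see this directly, note that the states at the nodes depend only on $\bar u$. With these fixed, an integration by parts shows that the harvest on $I_i$ is a constant minus a positive multiple of
$$\int_{I_i}\rho\,\exp\Big(-\int_{t_i}^t(\rho+u)\Big)dt.$$
This integral is smallest only when the effort is applied first.

Now choose
$$\gamma=\frac{m'}m+\varepsilon^{1/3}.$$
The optimal controls keep this bang-bang form. Under (H7) and (H8), Theorem 2(a) gives $E(u_\varepsilon^*)=O(\varepsilon^2)$.

## 5. Two Examples

Take $a_\dagger=1$, $\mu=1/(1-a)$, $\beta=e$, $p_0=(1-a)e^{1-a}$ and $w=1$. Then $\tilde p=e^tp_0$ and $m=P_0=e^t$. Let $T=4$, $L=1$ and $y_0=1/2$.

**Example 1** (the order $3/2$ is attained). Let $\Phi=P$, so that $f=z(1-z)$, and let $\gamma$ be Lipschitz. Consider $u^*=1/2$ on $(0,2)$ and $u^*=1$ on $(2,4)$.

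On $[0,2]$ we have $z=1/2$ and $\sigma=0$. On $[2,4]$ we have $z=1/t$ and $\sigma=(t-2)^2/(4t)$. By Lemma 2, $u^*$ is optimal. Here $\mathcal J=\{2\}$, $\kappa(2)=1$ and $\Lambda_2=1/4$. Hence
$$E(u_\varepsilon^*)=\frac{|\gamma(2)-1|^{3/2}}{96}\,\varepsilon^{3/2}+o(\varepsilon^{3/2}).$$

**Example 2** (no exponent larger than one is valid in Theorem 1). Let
$$\psi(t)=\frac14\sum_{n\ge1}n^{-2}\sin(2^{n+1}\pi t)\quad\text{on }[0,1],\qquad\psi=0\quad\text{on }[1,4].$$
Take $\Phi=P\exp\int_0^t\psi$ and $\gamma=2+t$. Then (H1)–(H7) hold. The optimal control is $u^*=1/2+\psi$ on $(0,2)$ and $u^*=1$ on $(2,4)$, with the same $\sigma$ as in Example 1. In particular, Lemma 4 applies. We claim that
$$E(u_\varepsilon^*)\ \text{ is not }\ O\big(\varepsilon|\log\varepsilon|^{-6}\big).$$

Suppose the contrary. For $\varepsilon=2^{-j}$, let $M_j$ be the supremum of
$$\Psi(v)-\Psi(u^*)-E(v)/\varepsilon$$
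over the admissible step functions $v$ on the grid of step $\varepsilon$. By Lemma 5, $\bar u_\varepsilon^*$ attains $M_j$ up to $O(\varepsilon)$, and by Theorem 1, $M_j\to0$. By Lemma 4, $E(\bar u^*_\varepsilon)\le C\varepsilon j^{-6}$. Using $\bar u_\varepsilon^*$ as a competitor for $M_{j+1}$, we get $M_j\le M_{j+1}+Cj^{-6}$. Summation gives $M_j\le Cj^{-5}$.

Now let $v$ be the cell average of $u^*$ on the grid of step $\ell=2^{-2i}$. Lemma 4, with $u=u^*$ and step $\ell$, gives $E(v)\le C\ell^2$. Since $\alpha$ is Lipschitz, $\int\alpha v(u^*-v)=O(\ell)$. Lemma 6 then yields
$$\Psi(v)-\Psi(u^*)=\int\alpha(u^*-v)^2+O(\ell).$$
On $(0,1)$, $v$ is orthogonal to the term $n=2i$ of $\psi$, so the last integral is at least $ci^{-4}$. Therefore $M_{3i}\ge ci^{-4}-C2^{-i}$, which contradicts $M_j\le Cj^{-5}$.

## 6. Conclusion

Under (H1)–(H6), the efforts produced by the fractional step scheme lose $o(\varepsilon)$ of the optimal harvest, and the exponent cannot be raised. Under (H7) and (H8) the loss is $(K+o(1))\varepsilon^{3/2}$. Jumps at simple zeros of the switching function contribute nothing to $K$, while each jump in $\mathcal J$ with $\gamma\neq m'/m$ contributes an explicit positive amount. In that setting the choice $\gamma=m'/m+\varepsilon^{1/3}$ gives a loss $O(\varepsilon^2)$ and keeps the bang-bang form. The proofs rely on the separability of (1), and age-dependent efforts are not covered.
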